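\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Global and simultaneous optimality in isotonic regression for a functional and its Bayes risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider isotonic regression for an elicitable functional paired with its Bayes risk. On any finite partial order, a min-max formula characterizes the fits that are optimal for all losses in the standard class at once. It shows that an earlier criterion is necessary but not sufficient. For a fixed loss with weight function $h$, M\"uhlemann and Ziegel conjectured that alternating minimization finds a global optimum. For (mean, variance), we prove that this holds if and only if $rh(r)^2$ is increasing. For (Value-at-Risk, Expected Shortfall), it fails for every non-constant $h$, and we give an exact polynomial-time algorithm for total orders. Whenever the conjecture fails for a smooth, efficiently computable loss, the problem with two covariates is NP-hard.
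\end{abstract}

\section{Introduction}

Given observations $(z_1,y_1),\dots,(z_n,y_n)$ with ordered covariates, isotonic regression looks for the increasing function with the smallest total loss. To estimate a conditional functional $T$, one uses a loss $L$ that is strictly consistent for $T$, meaning that the minimizers of $x\mapsto\E_PL(x,Y)$ are exactly the elements of $T(P)$. Functionals admitting such a loss are called elicitable \citep{Gneiting2011}. For means, quantiles and other functionals defined by an identification function, one isotonic fit is optimal for a whole class of consistent losses, and it is given by a min-max formula \citep{Barlow1972,Jordan2019}.

The variance and the expected shortfall are not elicitable. Each of them is, however, the Bayes risk $\underline L(P)=\inf_x\E_PL(x,Y)$ of an elicitable functional $T$. The pair $\underline T=(T,\underline L)$ has the consistent losses
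\begin{equation}\label{eq:loss}
\tilde L(x_1,x_2,y)=L'(x_1,y)+H(x_2)+h(x_2)\bigl(L(x_1,y)-x_2\bigr),
\end{equation}
where $h=H'$ is positive and decreasing and $L'$ is consistent for $T$ \citep{Fissler2016,Frongillo2021}.

\citet{MZ2021} introduced the isotonic regression problem for such pairs.\footnote{A journal version appeared as \citet{MZ2022}. All statement numbers and comparisons in this article refer to the arXiv version.} They solve it in either component when the other is held fixed, and show that the smallest solution is the right choice for the first component. Their Proposition~3.9 gives a criterion for the existence of a fit that is simultaneously optimal for the losses \eqref{eq:loss}. For a single loss, they propose to alternate between the two components, and they conjecture that this can only lead to a global optimum.

In this article, we treat both components jointly. Our starting point is that the optimal isotonic loss on an upper set of covariates is a submodular function of that set. This yields a min-max formula for the Bayes risk that does not involve $h$. The formula bounds the optimal loss from below for every $h$, and it characterizes all simultaneously optimal solutions on every finite partial order (Theorem~\ref{thm:sim}). The earlier criterion turns out to be necessary but not sufficient. For instance, for $(\E,\var)$ with distinct covariates, a simultaneously optimal solution exists only if the responses are already increasing.

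For a single loss with $L'=0$, we settle the conjecture for both standard pairs (Theorem~\ref{thm:alt}). For $(\E,\var)$, it is true precisely when $rh(r)^2$ is increasing. For $(q_\alpha,\ES_\alpha)$, it is false unless $h$ is constant. On total orders, a global optimum can nevertheless be computed in polynomial time, exactly for $(q_\alpha,\ES_\alpha)$ and approximately for $(\E,\var)$ (Theorem~\ref{thm:chain}). With two covariates, even approximation is NP-hard for every smooth, efficiently computable loss for which the conjecture fails (Theorem~\ref{thm:hard}). We leave open the complexity of exact minimization for $(\E,\var)$ on total orders.

Some related work should be mentioned. For the Gaussian likelihood, \citet{Shi1994} and \citet{ShiJiang1998} study alternating algorithms for ordered means with unknown variances, under conditions on the data. It is known that this likelihood can have two maxima when two means are pooled \citep{Eaton2000}. The convexity behind our positive answer extends that of the concomitant scale criterion of \citet{Huber1981}, which corresponds to $h(r)=1/(2\sqrt r)$. \citet{Bach2018} shows that isotonic regression for a single function remains tractable for non-convex losses. By our hardness result, this does not carry over to pairs.

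Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:iso} derives the min-max formula and then treats a single loss and simultaneous optimality in turn. Section~\ref{sec:num} works through two small samples. The hardness result is in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, increasing and decreasing are meant in the weak sense. Let $V(x,y)$ be increasing and left-continuous in $x$. For finitely supported $P$, put $T(P)=[T^-(P),T^+(P)]$ with
\[
T^-(P)=\sup\{x:\E_PV(x,Y)<0\},\qquad T^+(P)=\inf\{x:\E_PV(x,Y)>0\},
\]
and assume that both bounds are finite. Let $\mathcal L$ consist of the real-valued mixtures of the elementary losses
\[
S_{\eta}(x,y)=(\one\{\eta\le x\}-\one\{\eta\le y\})V(\eta,y),\qquad\eta\in\R,
\]
with an arbitrary function of $y$ added. We fix a strictly consistent $L\in\mathcal L$. By \citet[Lemma~2.1]{MZ2021}, the losses \eqref{eq:loss} with $L'\in\mathcal L$ are, up to terms not involving $x_1,x_2$, mixtures of the $S_\eta$ and of
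\begin{equation}\label{eq:elem}
\one\{x_2\le t\}\bigl(L(x_1,y)-t\bigr),\qquad t\in\R.
\end{equation}

Let $\cZ$ be the set of covariate values, with a partial order $\preceq$. Ties are allowed. We write $n_z$ for the number of observations at $z$, and $f_z(x)$ for the average of $L(x,y_i)$ over them. A set $A\subseteq\cZ$ is an upper set if $z\in A$ and $z\preceq z'$ imply $z'\in A$. The family $\cX$ of upper sets is closed under unions and intersections. For a real function $g$ on $A$, put
\[
n(A)=\sum_{z\in A}n_z,\qquad \ell_g(A)=\sum_{z\in A}n_zf_z(g(z)).
\]

An increasing function $g:\cZ\to\R$ is a \emph{$T$-solution} if, for every $\eta$, it minimizes $\sum_iS_\eta(g(z_i),y_i)$ among increasing functions. It then minimizes the total loss for every member of $\mathcal L$. We use the following result of \citet[Propositions~3.6 and~3.7, and Section~4]{Jordan2019}: every sample has a pointwise smallest $T$-solution. We denote it by $\hat g_1^-$.

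\begin{example}\label{ex:ES}
The loss $L(x,y)=(x-y)_+/\alpha-x$ with $\alpha\in(0,1)$ gives the pair $(q_\alpha,\ES_\alpha)$. We will need samples with a prescribed average loss. Let $v_2,\dots,v_k\in[-1,1]$, $r\in\R$ and $s\ge1/\alpha-r$. Take the $k$ responses
\[
y_1=s-\alpha k(r+s)+\sum_{j=2}^k(-v_j)_+,\qquad y_j=s+v_j\quad(j\ge2).
\]
Then $y_1\le s-1$, so for $u\ge-1$ their average loss is
\begin{equation}\label{eq:sample}
f(s+u)=r+\Bigl(\frac1{\alpha k}-1\Bigr)u+\frac1{\alpha k}\sum_{j=2}^k\bigl((u-v_j)_+-(-v_j)_+\bigr).
\end{equation}
For $u<-1$, the slope is at most $1/(\alpha k)-1$.
\end{example}

\begin{example}\label{ex:var}
The loss $L(x,y)=(x-y)^2$ gives the pair $(\E,\var)$. Below, the first component is increasing and the second is decreasing. The case of increasing mean and increasing variance reduces to this one by reversing the order and changing the sign of the responses.
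\end{example}

\section{Isotonic regression}\label{sec:iso}

\subsection{General results}

For $A\in\cX$, let
\[
R(A)=\min\{\ell_g(A): g:A\to\R\text{ increasing}\},
\]
with $R(\emptyset)=0$. Each value of $R$ is obtained from one univariate isotonic regression. The first lemma is an instance of the principle that partial minimization preserves submodularity \citep{Topkis1978}.

\begin{lemma}\label{lem:sub}
The function $R$ is submodular, that is,
\[
R(A\cup B)+R(A\cap B)\le R(A)+R(B),\qquad A,B\in\cX.
\]
\end{lemma}
\begin{proof}
Let $a$ and $b$ be optimal on $A$ and $B$, and extend them to $\cZ$ by $-\infty$. The extensions are increasing because $A$ and $B$ are upper sets. Hence $\max(a,b)$ is increasing and finite on $A\cup B$, and $\min(a,b)$ is increasing and finite on $A\cap B$. At each $z$, these two functions take the values $a(z)$ and $b(z)$ in some order. Therefore $\ell_{\max(a,b)}(A\cup B)+\ell_{\min(a,b)}(A\cap B)=R(A)+R(B)$.
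\end{proof}

For a submodular $G:\cX\to\R$ with $G(\emptyset)=0$, define
\[
\rho_G(z)=\min_{A\in\cX:\,z\in A}\ \max_{B\in\cX:\,B\subsetneq A}\frac{G(A)-G(B)}{n(A\setminus B)},
\]
and put $G_t(A)=G(A)-t\,n(A)$. The following facts are standard in parametric submodular minimization \citep{Fujishige1980,Bach2013}. We include the short proof.

\begin{lemma}\label{lem:par}
\begin{enumerate}
\item[(a)] For every $t$, the set $\{\rho_G\le t\}$ is the largest minimizer of $G_t$ on $\cX$. In particular, $\rho_G$ is decreasing.
\item[(b)] We have $\min_{\cX}G_t=-\sum_zn_z(t-\rho_G(z))_+$.
\item[(c)] If $\rho$ is decreasing and $\{\rho\le t\}$ minimizes $G_t$ for every $t$, then $\rho=\rho_G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $G_t$ is submodular, the union of two minimizers is a minimizer, so there is a largest one, $A_t$. By definition, $\rho_G(z)\le t$ means that some upper set $A\ni z$ satisfies $G_t(A)\le G_t(B)$ for all upper sets $B\subseteq A$. If $z\in A_t$, then $A=A_t$ has this property. Conversely, for any such $A$, the choice $B=A\cap A_t$ and submodularity give $G_t(A\cup A_t)\le G_t(A_t)$, so $A\subseteq A_t$. This proves (a).

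The function $t\mapsto\min G_t$ is continuous and piecewise linear, and it vanishes for very negative $t$. Wherever it is differentiable, its derivative is $-n(A)$ for every minimizer $A$. Integrating with $A=A_t$ gives (b). At these values of $t$, every minimizer is contained in $A_t$ and has the same size, so it equals $A_t$. Thus in (c), $\{\rho\le t\}=\{\rho_G\le t\}$ for all but finitely many $t$, which forces $\rho=\rho_G$.
\end{proof}

We use the lemma in two ways. For $G=\ell_{g_1}$, the definition of $\rho_G$ is the classical formula for the decreasing least squares fit to the values $f_z(g_1(z))$ with weights $n_z$. We denote this fit by $\Pi g_1$. The canonical solution of \citet{MZ2021} is $(\hat g_1^-,\hat g_2^-)$ with $\hat g_2^-=\Pi\hat g_1^-$. For $G=R$, we obtain the decreasing function
\begin{equation}\label{eq:star}
g_2^*(z)=\min_{A\in\cX:\,z\in A}\ \max_{B\in\cX:\,B\subsetneq A}\frac{R(A)-R(B)}{n(A\setminus B)}.
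\end{equation}
If $\cZ=\{1,\dots,N\}$ is totally ordered, put $R_j=R(\{j,\dots,N\})$ and $R_{N+1}=0$. Then $g_2^*$ is the decreasing least squares fit to the increments $(R_j-R_{j+1})/n_j$ with weights $n_j$.

We now fix a loss. Let $I$ be $\R$ or $(0,\infty)$, let $h:I\to(0,\infty)$ be continuous and decreasing, and let $H'=h$. The problem is to minimize
\begin{equation}\label{eq:F}
F(g_1,g_2)=\sum_{z\in\cZ}n_z\Bigl(H(g_2(z))+h(g_2(z))\bigl(f_z(g_1(z))-g_2(z)\bigr)\Bigr)
\end{equation}
over increasing $g_1:\cZ\to\R$ and decreasing $g_2:\cZ\to I$. We denote the infimum by $F^*$. This is the case $L'=0$ of \eqref{eq:loss}; adding a constant $c\ge0$ to $h$ covers $L'=cL$. We call the sample \emph{admissible} if $g_2^*$ takes its values in $I$. For $I=\R$, this is no restriction. For $I=(0,\infty)$, it means that $R(A)>0$ for all non-empty $A\in\cX$.

\begin{proposition}\label{prop:profile}
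For every $g_1:\cZ\to\R$ such that $\Pi g_1$ takes its values in $I$,
\begin{equation}\label{eq:Psi}
\Psi(g_1):=\min_{g_2}F(g_1,g_2)=F(g_1,\Pi g_1)=\sum_zn_zH(\Pi g_1(z)).
\end{equation}
If the sample is admissible, then $\min\Pi g_1\ge\min g_2^*$ for all increasing $g_1$, and
\begin{equation}\label{eq:bounds}
\sum_zn_zH(g_2^*(z))\le F^*\le\sum_zn_zH(\hat g_2^-(z)).
\end{equation}
\end{proposition}
\begin{proof}
The first part is essentially Proposition~3.1(a) of \citet{MZ2021}. The least squares fit $r=\Pi g_1$ satisfies $\sum_zn_z(f_z(g_1(z))-r(z))w(z)\ge0$ for all increasing $w$, with equality if $w$ is a function of $r$ \citep{Barlow1972}. With $w=h\circ g_2$ and the concavity of $H$, this gives
\[
F(g_1,g_2)\ge\sum_zn_z\bigl(H(g_2(z))+h(g_2(z))(r(z)-g_2(z))\bigr)\ge\sum_zn_zH(r(z)),
\]
with equality for $g_2=r$.

If $g_1$ is increasing, then $\ell_{g_1}\ge R$. By Lemma~\ref{lem:par}(b),
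\begin{equation}\label{eq:major}
\sum_zn_z(t-\Pi g_1(z))_+\le\sum_zn_z(t-g_2^*(z))_+,\qquad t\in\R.
\end{equation}
The choice $t=\min g_2^*$ gives $\min\Pi g_1\ge\min g_2^*$. On any finite subset of $I$, the concave increasing function $H$ equals a constant minus a non-negative combination of functions $(t-\cdot)_+$. Hence \eqref{eq:major} gives the lower bound in \eqref{eq:bounds}. The upper bound is $\Psi(\hat g_1^-)$.
\end{proof}

\subsection{Solution to the optimization problem}

In this section, $\underline T$ is $(q_\alpha,\ES_\alpha)$ or $(\E,\var)$, and all samples are admissible. Let $D=\max_iy_i-\min_iy_i$. Truncating $g_1$ to $[\min_iy_i,\max_iy_i]$ does not increase $F$, and $\Psi$ is continuous. Hence $F^*$ is attained with $g_1$ in this range.

The alternating algorithm of \citet[Section~3.1]{MZ2021} starts from $g_1^{(1)}=\hat g_1^-$. It sets $g_2^{(k)}=\Pi g_1^{(k)}$ and lets $g_1^{(k+1)}$ be the smallest increasing minimizer of $F(\cdot,g_2^{(k)})$. If $\hat g_2^-$ is constant, all weights are equal, and the algorithm stops at the canonical solution.

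\begin{theorem}\label{thm:alt}
\begin{enumerate}
\item[(a)] Let $\underline T=(\E,\var)$, and suppose that
\begin{equation}\label{eq:cond}
r\mapsto r\,h(r)^2\quad\text{is increasing on }(0,\infty).
\end{equation}
Then, for every partial order and every sample,
\[
F(g_1^{(k)},g_2^{(k)})-F^*\le\frac{4nD^2h(\min g_2^*)}{k+1},\qquad k\ge2.
\]
\item[(b)] Suppose that $\underline T=(\E,\var)$ and \eqref{eq:cond} fails, or that $\underline T=(q_\alpha,\ES_\alpha)$ and $h$ is not constant. Then there is a sample with two ordered covariate values on which the algorithm stops at a pair that is not optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $J=I\cap[0,\infty)$ and $u=1/h$. For $r_1<r_2$ in $J$, integration by parts gives
\[
\bigl[H(r)-rh(r)\bigr]_{r_1}^{r_2}=-\int_{r_1}^{r_2}r\diff h(r)=\int_{r_1}^{r_2}rh(r)^2\diff u(r).
\]
Hence $H(r)-rh(r)=\varphi(u(r))$ for a function $\varphi$ on the interval $u(J)$. The slope of its chord over $[u(r_1),u(r_2)]$ lies between $r_1h(r_1)^2$ and $r_2h(r_2)^2$, so $\varphi$ is convex. For $J$-valued $g_2$ and $v=u\circ g_2$, we have
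\[
F(g_1,g_2)=\sum_{i=1}^n\Bigl(\frac{(g_1(z_i)-y_i)^2}{v(z_i)}+\varphi(v(z_i))\Bigr).
\]
This is jointly convex in $(g_1,v)$, and $v$ ranges over the convex set of decreasing $u(J)$-valued functions. As $\Pi g_1\ge0$, the minimum over $v$ is $\Psi(g_1)$. Thus $\Psi$ is convex along every segment on which \eqref{eq:Psi} applies.

The rest follows the usual analysis of reweighted least squares; compare \citet{Beck2015}. Let $\bar g$ be an optimal first component with values in the range of the responses. Put $g_\lambda=g_1^{(k)}+\lambda(\bar g-g_1^{(k)})$ and $\Delta_k=\Psi(g_1^{(k)})-F^*$. Since $\Pi$ is continuous and $I$ is open, $\psi(\lambda)=\Psi(g_\lambda)$ is defined and convex on $[-\varepsilon,1]$ for some $\varepsilon>0$. Moreover,
\[
\psi(\lambda)\le F(g_\lambda,g_2^{(k)})=\psi(0)+b\lambda+c\lambda^2
\]
for some $b$ and some $c\le C:=nD^2h(\min g_2^*)$. For $\lambda<0$, convexity gives
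\[
-\Delta_k=\psi(1)-\psi(0)\ge\frac{\psi(\lambda)-\psi(0)}{\lambda}\ge b+c\lambda,
\]
so $b\le-\Delta_k$. For $\lambda\in[0,1]$, the function $g_\lambda$ is increasing, and therefore
\[
\Delta_{k+1}\le F(g_\lambda,g_2^{(k)})-F^*\le(1-\lambda)\Delta_k+C\lambda^2.
\]
With $\lambda=2/(k+1)$, we get $\Delta_2\le C$ and, by induction, $\Delta_k\le4C/(k+1)$.

(b) Let $\cZ=\{1,2\}$, and consider first $(\E,\var)$. The function $s\mapsto H(s^2)$ has derivative $2sh(s^2)$, so it is not convex on $(0,\infty)$. Hence there are $0<d<c$ with
\[
H((c+d)^2)+H((c-d)^2)<2H(c^2).
\]
Place the responses $c\pm\varepsilon$ at $1$ and $-c\pm\varepsilon$ at $2$. Then $\hat g_1^-\equiv0$ and $\hat g_2^-\equiv c^2+\varepsilon^2$, so the algorithm stops. The function $g_1\equiv-d$ has the decreasing average losses $(c+d)^2+\varepsilon^2$ and $(c-d)^2+\varepsilon^2$. By \eqref{eq:Psi}, it is strictly better for small $\varepsilon>0$.

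For $(q_\alpha,\ES_\alpha)$, fix an integer $k>1/\alpha$, and put $\beta_1=1-1/(\alpha k)$ and $\beta_2=1/\alpha-1$. Choose $r_-<r_+$ in $I$ with $h(r_-)>h(r_+)$ and $d:=(r_+-r_-)/(\beta_1+\beta_2)\le1$. Let $r=r_+-\beta_1d=r_-+\beta_2d$ and $s\ge1/\alpha-r$. At $1$, place $m_1$ copies of the sample in Example~\ref{ex:ES} with all $v_j=0$. At $2$, place $m_2$ copies of the sample with all $v_j=-d$. The convex functions $f_1$ and $f_2$ have the unique minimizers $s$ and $s-d$, and
\[
f_1(s+u)=r-\beta_1u,\qquad f_2(s+u)=r+\beta_2u,\qquad u\in[-d,0].
\]
Suppose that $\lambda=m_1/(m_1+m_2)$ exceeds $\lambda_0=\beta_2/(\beta_1+\beta_2)$. Then $\hat g_1^-\equiv s$ and $\hat g_2^-\equiv r$, so the algorithm stops with loss $nH(r)$. For $g_1\equiv s-d$, we have $\Psi(g_1)=n(\lambda H(r_+)+(1-\lambda)H(r_-))$. Now $\lambda_0r_++(1-\lambda_0)r_-=r$, and $H$ is concave but not affine on $[r_-,r_+]$. Hence $\Psi(g_1)<nH(r)$ if $\lambda$ is close enough to $\lambda_0$.

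Both samples are admissible, since all $f_z$ take their values in $I$.
\end{proof}

Condition \eqref{eq:cond} holds for $h(r)=r^{-p}$ with $0<p\le1/2$. It fails for the Gaussian likelihood, where $h(r)=1/r$, and for both weight functions used for $(\E,\var)$ in the simulations of \citet{MZ2021}. On total orders, the alternating algorithm can be replaced by methods that do not need this condition.

\begin{theorem}\label{thm:chain}
Let $\cZ=\{1,\dots,N\}$ be totally ordered. Count arithmetic operations, comparisons and evaluations of $H$ and $h$ as single steps.
\begin{enumerate}
\item[(a)] For $(q_\alpha,\ES_\alpha)$, a global minimizer of \eqref{eq:F} can be computed in $O(n^4\log n)$ steps.
\item[(b)] For $(\E,\var)$, twice continuously differentiable $h$ and any integer $K\ge1$, a pair with loss at most $F^*+cn/K^2$ can be computed in $O(nK^2)$ steps. Here $c$ depends only on $D$ and on the restriction of $h$ to $[\min g_2^*,D^2]$.
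\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $v_1<\dots<v_m$ be the distinct responses. Some minimizer has a first component with values among the $v_a$. Indeed, suppose that an optimal $g_1$ takes another value in $[v_1,v_m]$. Then $F$ is affine in this value until it meets a response or another value of $g_1$. By optimality, $F$ is constant along the way, so such values can be removed one at a time. We fix such a minimizer, with $g_2=\Pi g_1$.

For $0\le i<j\le N$ and $1\le a\le b\le m$, let $C(i,j,a,b)$ be the minimum of $\ell_g(\{i+1,\dots,j\})$ over increasing $g$ with values in $\{v_a,\dots,v_b\}$. Distinguishing whether $g(j)=v_b$ gives
\[
C(i,j,a,b)=\min\bigl\{C(i,j,a,b-1),\ C(i,j-1,a,b)+n_jf_j(v_b)\bigr\},
\]
where $C(i,i,a,b)=0$ and $C(i,j,a,a-1)=\infty$. All these numbers are thus found in $O(n^4)$ steps. Regard $e=(i,j,a,b)$ as an arc from the node $(i,a)$ to the node $(j,b)$. With $n_e=n_{i+1}+\dots+n_j$, give it the \emph{level} $r_e=C(e)/n_e$ and the \emph{cost} $n_eH(r_e)$. Arcs with $r_e\notin I$ are discarded.

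A path from $(0,1)$ to $(N,m)$ with decreasing levels defines a feasible pair: on the covariates of each arc $e$, use a function attaining $C(e)$ together with the constant $r_e$. The loss of this pair equals the cost of the path. Hence every such path costs at least $F^*$.

Conversely, let $j_0=0$, and let $j_1<\dots<j_p=N$ be the right endpoints of the level sets of the optimal $g_2$. Put $b_0=1$ and $b_p=m$, and define $b_k$ by $v_{b_k}=g_1(j_k)$ for $0<k<p$. Let $e_k=(j_{k-1},j_k,b_{k-1},b_k)$. On the $k$th level set, $g_1$ takes its values between $v_{b_{k-1}}$ and $v_{b_k}$. It must attain $C(e_k)$ there. Otherwise, we could replace it on this set by a function that does; this preserves monotonicity and lowers $F$, because the weight $h\circ g_2$ is constant and positive on the set. On each of its level sets, $g_2=\Pi g_1$ equals the average loss, which is $r_{e_k}$. Thus $e_1,\dots,e_p$ is a path with strictly decreasing levels and cost $F^*$.

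Such a path is found by the standard method for monotone shortest paths. Sort the arcs by decreasing level, breaking ties arbitrarily. Label $(0,1)$ with $0$ and all other nodes with $\infty$. Go through the arcs once. Whenever the label of the tail plus the cost of the arc is smaller than the label of the head, update the latter, and store with the arc a pointer to the arc that last updated its tail. By induction, the final label of $(N,m)$ is the least cost of a path whose arcs occur in the sorted order. All these paths have decreasing levels, and they include all paths with strictly decreasing levels. So the label is $F^*$, and the pointers give a minimizer.

(b) The number $\min g_2^*$ is obtained in $O(n)$ steps, since pooling adjacent violators from the right yields all $R_j$ \citep{Stout2008}. Some minimizer $g=(g_1,\Pi g_1)$ has its values in $[\min_iy_i,\max_iy_i]\times[\min g_2^*,D^2]$. Take equally spaced grids $x_0\le\dots\le x_K$ and $r_0\ge\dots\ge r_K$ spanning these intervals, and let $\tilde g$ be obtained by rounding $g$ down to the grids. Rounding preserves equalities and weak inequalities. Hence $g+\lambda(\tilde g-g)$ is feasible for $\lambda\in[-\varepsilon,1]$ and some $\varepsilon>0$. The derivative of $F$ along this line therefore vanishes at $0$, and the second derivative is $O(n/K^2)$ on $[0,1]$. This gives $F(\tilde g)\le F^*+cn/K^2$.

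It remains to find the best pair with values on the grids. Let $W_j(a,b)$ be the least loss on $\{1,\dots,j\}$ using only $x_0,\dots,x_a$ and $r_0,\dots,r_b$. Then
\[
W_j(a,b)=\min\bigl\{W_j(a-1,b),\ W_j(a,b-1),\ W_{j-1}(a,b)+F_j(x_a,r_b)\bigr\},
\]
where $F_j$ is the $j$th summand in \eqref{eq:F}, $W_0=0$, and terms with a negative argument are omitted. This takes $O(nK^2)$ steps.
\end{proof}

\subsection{Simultaneously optimal solutions}

We return to a general functional $T$ and a general partial order. For increasing $g_1$ and decreasing $g_2$, both real-valued, the total elementary loss \eqref{eq:elem} is
\[
E_t(g_1,g_2)=\ell_{g_1}(\{g_2\le t\})-t\,n(\{g_2\le t\}).
\]
As in \citet[Section~3.3]{MZ2021}, the pair is \emph{simultaneously optimal} if $g_1$ is a $T$-solution and the pair minimizes $E_t$ for every $t$. Part~(a) of the next theorem identifies the lower envelope of the curves $t\mapsto E_t$, which are known as Murphy diagrams \citep{Ehm2016}.

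\begin{theorem}\label{thm:sim}
Let $g_2^*$ be given by \eqref{eq:star}.
\begin{enumerate}
\item[(a)] For every $t$, the minimum of $E_t$ is $-\sum_zn_z(t-g_2^*(z))_+$.
\item[(b)] A pair $(g_1,g_2)$ is simultaneously optimal if and only if $g_2=g_2^*$ and $g_1$ is a $T$-solution with $\ell_{g_1}(A)=R(A)$ for all sets $A=\{g_2^*\le t\}$, $t\in\R$.
\item[(c)] Such a pair exists if and only if $\hat g_2^-=g_2^*$. In that case, $(\hat g_1^-,\hat g_2^-)$ is one.
\item[(d)] The condition in (c) can be checked with polynomially many arithmetic operations and univariate isotonic regressions.
\end{enumerate}
\end{theorem}
\begin{proof}
With $A=\{g_2\le t\}$, we have
\begin{equation}\label{eq:two}
E_t(g_1,g_2)\ge R(A)-t\,n(A)\ge\min_{B\in\cX}\bigl(R(B)-t\,n(B)\bigr).
\end{equation}
Every upper set is of the form $\{g_2\le t\}$. An increasing function on an upper set extends to $\cZ$ by a sufficiently small constant. So for each $t$, the right-hand side is attained, and (a) follows from Lemmas~\ref{lem:sub} and~\ref{lem:par}(b).

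By Lemma~\ref{lem:par}(a) and (c), the second inequality in \eqref{eq:two} is an equality for all $t$ exactly when $g_2=g_2^*$. The first is an equality exactly when $\ell_{g_1}(A)=R(A)$. This proves (b).

Lemma~\ref{lem:par} with $G=\ell_{\hat g_1^-}$ gives $E_t(\hat g_1^-,\hat g_2^-)=-\sum_zn_z(t-\hat g_2^-(z))_+$. If $\hat g_2^-=g_2^*$, the canonical solution is therefore simultaneously optimal by (a).

Conversely, let $(g_1,g_2^*)$ be simultaneously optimal, and let $A\in\cX$. Since $g_1\ge\hat g_1^-$, the function equal to $g_1$ on $A$ and to $\hat g_1^-$ elsewhere is increasing. Its total loss is at least that of $\hat g_1^-$, so $\ell_{\hat g_1^-}(A)\le\ell_{g_1}(A)$; this comparison also underlies Proposition~3.7 of \citet{MZ2021}. By (b), the inequality $\ell_{\hat g_1^-}\ge R$ is thus an equality on each set $\{g_2^*\le t\}$. This set minimizes $R-t\,n$, so it also minimizes $\ell_{\hat g_1^-}-t\,n$. Lemma~\ref{lem:par}(c) yields $g_2^*=\hat g_2^-$, which proves (c).

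For (d), we have to check whether the non-negative function
\[
d(t)=E_t(\hat g_1^-,\hat g_2^-)-\min E_t=\sum_zn_z\bigl((t-g_2^*(z))_+-(t-\hat g_2^-(z))_+\bigr)
\]
vanishes identically. It is convex between consecutive values of $\hat g_2^-$, increasing below the smallest value and decreasing above the largest. It therefore suffices to evaluate $d$ at the at most $n$ values of $\hat g_2^-$. Each evaluation minimizes the submodular function $R-t\,n$ over $\cX$. On the upper sets of a finite partial order, a submodular function can be minimized with polynomially many function evaluations and arithmetic operations \citep{Schrijver2000}.
\end{proof}

On a total order, the criterion in Proposition~3.9 of \citet{MZ2021} asks that $\hat g_1^-$ remain optimal on the sublevel sets of $\hat g_2^-$. By Theorem~\ref{thm:sim}, this is necessary. A necessary and sufficient condition is obtained by using the sublevel sets of $g_2^*$ instead, and Section~\ref{sec:num} shows that the two conditions differ. Frequencies of simultaneous optimality computed with the earlier criterion should thus be read as upper bounds. For the mean and the variance, the exact condition is very restrictive.

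\begin{corollary}\label{cor:var}
Let $\underline T=(\E,\var)$, and let $z_1,\dots,z_n$ be distinct. Simultaneous optimality can be attained if and only if $y_i\le y_j$ whenever $z_i\preceq z_j$.
\end{corollary}
\begin{proof}
If the responses are increasing, then $\hat g_2^-=g_2^*=0$. Otherwise, let $z_b$ be maximal among the covariates with $\hat g_1^-(z_b)\ne y_b$, and let $A=\{z:z\succeq z_b\}$. Adding a positive constant to $\hat g_1^-$ on $A$ preserves monotonicity, so it cannot lower the squared error. Since $z_b$ carries the only non-zero residual in $A$, we get $y_b<\hat g_1^-(z_b)$. Hence the responses are increasing on $A$, and $R(A)=0=\min_{\cX}R$. By Lemma~\ref{lem:par}(a), the set $A_0=\{g_2^*\le0\}$ contains $z_b$, and $R(A_0)=0<\ell_{\hat g_1^-}(A_0)$. The claim follows from Theorem~\ref{thm:sim}(b) and (c).
\end{proof}

\section{Numerical examples}\label{sec:num}

Both examples have $z_i=i$, $h(r)=e^{-r}$ and $H(r)=-e^{-r}$. In each of them, $\hat g_2^-$ is constant. Hence the earlier criterion is satisfied, and the alternating algorithm stops at the canonical solution.

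\begin{example}
For $(\E,\var)$ and $y=(1,-1)$, we have $\hat g_1^-\equiv0$ and $\hat g_2^-\equiv1$, whereas $g_2^*=(2,0)$. No simultaneously optimal solution exists. The canonical solution has loss $-2/e\approx-0.74$. The pair $g_1\equiv-1$, $g_2=(4,0)$ has loss $-1-e^{-4}\approx-1.02$.
\end{example}

\begin{example}
For $(q_{1/2},\ES_{1/2})$, we have $L(x,y)=|x-y|-y$. Let $y=(9,9,9,0,6)$. Then $\hat g_1^-\equiv9$, with losses $(-9,-9,-9,9,-3)$, and $\hat g_2^-\equiv-21/5$. On the other hand, $(R_1,\dots,R_5)=(-21,-12,-6,-6,-6)$. The increments are $(-9,-6,0,0,-6)$, and pooling them gives
\[
g_2^*=\bigl(-\tfrac{15}4,-\tfrac{15}4,-\tfrac{15}4,-\tfrac{15}4,-6\bigr).
\]
Again, no simultaneously optimal solution exists. Consider the pair $g_1\equiv6$, $g_2=(-3,-3,-3,-3,-6)$. At $t=-21/5$, it has $E_t=-9/5$, against $0$ for the canonical solution. Its loss \eqref{eq:F} is $-4e^3-e^6\approx-484$, against $-5e^{21/5}\approx-333$.
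\end{example}

\appendix
\section{Hardness for partial orders}

Theorems~\ref{thm:alt}(a) and~\ref{thm:sim} hold for all partial orders. We now show that Theorem~\ref{thm:chain} does not extend even to two covariates, unless $\mathrm P=\mathrm{NP}$. The loss is fixed, and the input is the list of observations.

\begin{theorem}\label{thm:hard}
Let $h$ be twice continuously differentiable, and let $H$ be computable in polynomial time on compact subintervals of $I$. Suppose that $\underline T=(\E,\var)$ and \eqref{eq:cond} fails, or that $\underline T=(q_\alpha,\ES_\alpha)$ with rational $\alpha$ and $h$ is not constant. Then, for every $\varepsilon>0$, it is NP-hard to compute $F^*/n$ up to an error of $n^{-\varepsilon}$ for admissible samples with rational responses and componentwise ordered covariates in $\mathbb Z^2$.
\end{theorem}

\begin{proof}
We reduce from computing the size of a maximum cut in a simple graph, which is NP-hard \citep{Garey1976}. Each vertex becomes a column of covariates on which $g_1$ is constant. Each edge becomes four rows, on each of which $g_2$ is constant. The concavity of $H$ then rewards edges whose columns move in opposite directions.

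\medskip\noindent\textbf{Step 1: Building blocks.}
There are rational numbers $r_-<r_+$ in $I$ and $\beta>0$, and a number $\gamma\in\{0,1\}$, such that
\begin{equation}\label{eq:neg}
2\gamma h+\beta^2h'<0\quad\text{on }[r_-,r_+],
\end{equation}
and such that the following holds for suitable integers $k,s_0$ and constants $u_0,c_0>0$ and $r_{\min}\in I$. For all rational $r\in[r_-,r_+]$ and $s\ge s_0$, and for $\sigma=\pm1$, there are samples of $k$ rational responses, with average loss $f\ge r_{\min}$ on $\R$, of two kinds:
\begin{itemize}
\item a \emph{block} $(s,r,\sigma)$, with $f(s+u)=r+\sigma\beta u+\gamma u^2$ for $|u|\le u_0$;
\item a \emph{wall} $(s,r)$, with $f(s)=r$ and $f(s+u)\ge r+c_0\min(u^2,1)$ for all $u$.
\end{itemize}

For $(q_\alpha,\ES_\alpha)$, choose an interval on which $h'<0$, and $k$ such that $\alpha k\ge2$ is an integer. Let $\gamma=0$, $\beta=1/(\alpha k)$ and $s_0\ge1/\alpha-r_-$. Take a rational $u_0\in(0,1]$ with $r_{\min}:=r_--\beta u_0\in I$. In \eqref{eq:sample}, a block arises if $\alpha k+\sigma-1$ of the $v_j$ equal $-u_0$ and the others equal $u_0$. A wall arises if all $v_j$ are zero.

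For $(\E,\var)$, there is $r^\circ>0$ with $h(r^\circ)+2r^\circ h'(r^\circ)<0$. Choose a rational $c>0$ with $c^2$ slightly smaller than $r^\circ$. Then \eqref{eq:neg} holds with $\gamma=1$ and $\beta=2c$ on an interval around $r^\circ$ with $r_{\min}:=r_--c^2>0$. A block is a sample with mean $s-\sigma c$ and variance $r-c^2$. A wall is a sample with mean $s$ and variance $r$. By Lagrange's four-square theorem, any positive rational variance is attained by $k=8$ rational deviations $\pm d_1,\dots,\pm d_4$ from the mean. All parameters below have polynomially bounded numerators and denominators, so the $d_j$ can be found by exhaustive search.

By \eqref{eq:neg}, $h'<0$ on $[r_-,r_+]$. We can thus fix $r_-<\bar r_2<r_0<r_1<r_+$, with $r_0$ and $r_1$ rational, and positive integers $a_1,a_2$ such that
\begin{equation}\label{eq:balance}
a_1h(r_1)=a_2h(\bar r_2).
\end{equation}
Put $\kappa=-h'(r_0)>0$. Using difference quotients of $H$, both $\bar r_2$ and $\kappa$ can be computed to any inverse polynomial accuracy in polynomial time. None of these constants, nor those implied by $O(\cdot)$ below, depend on the graph.

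\medskip\noindent\textbf{Step 2: The sample.}
Let the graph have vertices $1,\dots,N$, edge set $\mathcal E$ and maximum cut size $M$. After adding isolated vertices, we may assume that $N$ exceeds any given constant. Put
\[
\delta=N^{-9},\qquad \tau=3\beta\delta,\qquad Q=4|\mathcal E|,\qquad s_p=s_0+p,
\]
and let $r_2=\bar r_2+O(\delta^2)$ be an integer multiple of $\delta^2$. Assign to each edge four consecutive rows in $\{1,\dots,Q\}$, with signs $\sigma_q=+1,-1,-1,+1$. Over the four rows of an edge,
\begin{equation}\label{eq:cancel}
\sum_q\sigma_q=\sum_qq\,\sigma_q=0.
\end{equation}
For each row $q$ of an edge $\{p,p'\}$ with $p<p'$, place
\begin{itemize}
\item one block $(s_p,\,r_0-2\tau q-\tau,\,\sigma_q)$ at $(p,q)$,
\item one block $(s_{p'},\,r_0-2\tau q+\tau,\,-\sigma_q)$ at $(p',q)$.
\end{itemize}
For each vertex $p$, place
\begin{itemize}
\item $a_1N^2$ blocks $(s_p,r_1,-1)$ at $z_p^{\downarrow}=(p,-p)$,
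\item $a_2N^2$ blocks $(s_p,r_2,+1)$ at $z_p^{\uparrow}=(p,Q+N+1-p)$,
\item $\delta^{-5}$ walls $(s_p-\delta,r_+)$ at $(p,-N-1)$,
\item $\delta^{-5}$ walls $(s_p+\delta,r_-)$ at $(p,Q+N+1)$.
\end{itemize}
The sample has polynomial size. It is admissible because all $f_z\ge r_{\min}$.

\medskip\noindent\textbf{Step 3: The problem without walls.}
Remove the walls. For $t\in[\delta,\delta+\delta^2]$, let $\mu(t)$ be the minimum of $\Psi$ over the increasing functions that have the form $g_1(z)=s_p+u_z$ with $|u_z|\le t$ in each column $p$. A function of this form is increasing if and only if it is increasing within each column.

We first determine $\Pi g_1$. Since $|\pm\beta u_z+\gamma u_z^2|\le\tau$, the left loss in row $q$ is at most the right loss, and their average is within $\tau$ of $r_0-2\tau q$. The row averages therefore decrease in $q$. They lie below the losses at all $z_p^\downarrow$ and above the losses at all $z_p^\uparrow$. The points $z_p^\downarrow$ are pairwise incomparable, and so are the points $z_p^\uparrow$. Hence averaging within each row $q\in\{1,\dots,Q\}$, and keeping the other losses, gives a decreasing function. This function is already the least squares fit under the constraints within these rows alone, so it equals $\Pi g_1$. By \eqref{eq:Psi},
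\begin{align}\label{eq:explicit}
\frac{\Psi(g_1)}k={}&N^2\sum_p\Bigl(a_1H\bigl(r_1-\beta u_{z_p^\downarrow}+\gamma u_{z_p^\downarrow}^2\bigr)+a_2H\bigl(r_2+\beta u_{z_p^\uparrow}+\gamma u_{z_p^\uparrow}^2\bigr)\Bigr)\notag\\
&+2\sum_{q=1}^QH(r_0+\xi_q),
\end{align}
where, for a row $q$ of the edge $\{p,p'\}$,
\[
\xi_q=-2\tau q+\frac{\sigma_q\beta}2\bigl(u_{(p,q)}-u_{(p',q)}\bigr)+\frac\gamma2\bigl(u_{(p,q)}^2+u_{(p',q)}^2\bigr)=O(N^2\delta).
\]
All arguments of $H$ lie in $[r_-,r_+]$.

The partial derivative of \eqref{eq:explicit} in $u_{z_p^\uparrow}$ is at least $N^2a_2\beta h(r_+)/2$. In each of the at most $4N$ row variables of column $p$, it is at most $2\beta h(r_-)$ in absolute value. Lower all variables in column $p$ linearly to $u_{z_p^\downarrow}$. The variable $u_{z_p^\uparrow}$ moves the most, so for large $N$ the loss does not increase. We may therefore assume that $u_z=u_p$ throughout column $p$.

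We now expand \eqref{eq:explicit} to second order. By \eqref{eq:balance}, the linear term in the $p$th summand of the first sum is $O(\delta^3)$. This summand thus equals a constant minus $\lambda u_p^2$, up to $O(\delta^3)$, where
\[
\lambda=-\frac12\sum_{j=1}^2a_j\bigl(2\gamma h(r_j)+\beta^2h'(r_j)\bigr).
\]
By \eqref{eq:neg}, $\lambda$ lies between two positive constants. In the second sum, we use
\[
H(r_0+\xi_q)=H(r_0)+h(r_0)\xi_q-\frac\kappa2\xi_q^2+O(N^6\delta^3).
\]
By \eqref{eq:cancel}, the four rows of $\{p,p'\}$ contribute to \eqref{eq:explicit} a constant plus
\[
4\gamma h(r_0)(u_p^2+u_{p'}^2)-\kappa\beta^2(u_p-u_{p'})^2+O(N^6\delta^3).
\]
Since $N^8\delta^3=\delta^2/N$, there is a number $C$, not depending on $u$, with
\[
\frac{\Psi(g_1)}k=C-\sum_p\lambda_pu_p^2-\kappa\beta^2\sum_{\{p,p'\}\in\mathcal E}(u_p-u_{p'})^2+O(\delta^2/N).
\]
Here $\lambda_p=N^2\lambda-4\gamma h(r_0)\deg(p)$ is positive and $O(N^2)$. The quadratic function on the right is concave, so it attains its minimum over $[-t,t]^N$ at a corner. This minimum is $C-t^2\sum_p\lambda_p-4\kappa\beta^2t^2M$. Let $\Psi_0$ be the value of $\Psi$ at $u\equiv\delta$. As $t^2=\delta^2+O(\delta^3)$, we obtain
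\begin{equation}\label{eq:mu}
\mu(t)=\Psi_0-4k\kappa\beta^2\delta^2M+O(\delta^2/N),\qquad t\in[\delta,\delta+\delta^2].
\end{equation}

\medskip\noindent\textbf{Step 4: The walls.}
Put $W=kN\delta^{-5}(H(r_+)+H(r_-))$. Extend a pair attaining $\mu(\delta)$ by assigning the values $(s,r)$ to each wall $(s,r)$. The extension is feasible, so $F^*\le W+\mu(\delta)$.

Now take a minimizer for the whole sample. By concavity, each covariate value $z$ contributes at least $n_zH(f_z(g_1(z)))$ to \eqref{eq:F}. In particular, the walls contribute at least $W$. The $O(N^3)$ observations outside the walls contribute at least $H(r_{\min})$ each on average, and $\mu(\delta)=O(N^3)$. So the walls contribute at most $W+O(N^3)$. If $g_1$ takes the value $s+u$ at a wall $(s,r)$, it follows that
\[
k\delta^{-5}h(r_++c_0)\,c_0\min(u^2,1)\le k\delta^{-5}\bigl(H(f(s+u))-H(r)\bigr)=O(N^3).
\]
Hence $|u|\le\delta^2$ for large $N$. By monotonicity, $|g_1-s_p|\le\delta+\delta^2$ throughout column $p$, and therefore $F^*\ge W+\mu(\delta+\delta^2)$. Together with \eqref{eq:mu}, this gives
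\[
F^*=W+\Psi_0-4k\kappa\beta^2\delta^2M+O(\delta^2/N).
\]

The numbers $W$, $\Psi_0$ and $\kappa$ can be computed to any inverse polynomial accuracy in polynomial time. Knowing $F^*$ up to an error of $\delta^2/N$ thus determines the integer $M$. Finally, repeating every observation equally often leaves $F^*/n$ unchanged. If $n_0$ is the size of the sample above, polynomially many repetitions give a size $n$ with $n^{-\varepsilon}\le\delta^2/(Nn_0)$. This completes the reduction.
\end{proof}

\end{document}
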